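\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{tikz}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Contractual stability against group deviations\\ in additively separable hedonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partition of players into coalitions is contractually stable if every profitable deviation harms somebody. In additively separable hedonic games, such a partition is known to be efficiently computable when only one player can deviate. In this paper, we consider deviations by groups of any size. First, we give a polynomial-time algorithm, for arbitrary valuations, whose output is contractually stable against all group deviations in which every moving player strictly gains. Secondly, we prove that computing a partition in the contractual strict core, where indifferent players may move as well, is NP-hard. This answers a question of Aziz, Brandt, and Seedig from 2010. Hardness holds even if all valuations lie in $\{-1,0,1\}$ and a deviation only counts when some deviator gains more than $n^{1-\varepsilon}$, where $n$ is the number of players and $\varepsilon>0$ is fixed. Finally, we classify the complexity of computing a partition in the contractual strict core for every fixed set of admissible valuations.
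\end{abstract}

\section{Introduction}

When people form teams, firms, or clubs, they often enter into commitments that cannot be ended unilaterally. \emph{Hedonic games}, which go back to \citet{DrGr80}, model the formation of such groups under the assumption that each player only cares about who is in her own coalition. In an \emph{additively separable hedonic game (ASHG)}, she assigns a number to every other player and evaluates a coalition by adding up these numbers \citep{BKS01,BoJa02}.

Most stability concepts for ASHGs can be impossible to satisfy, and it is hard to tell when this happens. \citet{SuDi10} proved NP-hardness of the existence problem for Nash stability, individual stability, the core, and the strict core. \citet{ABS10} extended the last two results to symmetric games, and \citet{Woeg13} and \citet{Pete17} later established $\Sigma_2^p$-completeness for the core and the strict core.

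\emph{Contractual} concepts behave differently. They only admit deviations that harm no player, so every Pareto optimal partition satisfies them and the only question is how to find a stable partition. The standard concepts are \emph{contractual individual stability (CIS)} for single deviators and the \emph{contractual strict core (CSC)} of \citet{SuDi07} for groups. The central algorithmic result of \citet{ABS10,ABS13} is that a CIS partition of any ASHG can be found in polynomial time. \citet{BDEG25} discovered an error in that algorithm and repaired it. Concerning groups, \citet{ABS10} showed that verifying CSC stability is coNP-complete and asked for the complexity of \emph{computing} a CSC partition. The former does not determine the latter: for strict preferences, Pareto optimal partitions are hard to verify but easy to find \citep{ABS11}.

Efficient algorithms for the CSC are known in special cases. Pareto optimal partitions, and hence CSC partitions, can be computed for strict preferences \citep{ABS11} and, more generally, when zero valuations are mutual \citep{Bull20}. \citet{LHSA24} compute CSC partitions in a friendship model with bounded coalition sizes. On the negative side, it is NP-hard to find a partition that is both Pareto optimal and individually rational \citep{ABS11,Bull20}, but a CSC partition need not have either property.

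In this paper, we extend the CIS theorem to groups and show where this extension stops. For every ASHG, we compute in polynomial time a partition from which no set of players can move, to one or several coalitions, so that all movers gain and nobody loses (Theorem~\ref{th:alg}). CIS is the case of one mover. We then show that computing a CSC partition is NP-hard (Theorem~\ref{th:hard}). This holds for valuations in $\{-1,0,1\}$, and even if gains of up to $n^{1-\varepsilon}$ are disregarded. The exponent is optimal, since no player in such a game can gain more than $n-1$. Finally, for a fixed set of admissible valuations, the problem is NP-hard if the set contains a negative number, zero, and a positive number, and is solvable in polynomial time otherwise (Theorem~\ref{th:dich}).

\section{Preliminaries}

This section fixes the model and the stability concepts.

An ASHG consists of a set $N$ of $n$ players and rational valuations $v_i(j)$ for $i,j\in N$, with $v_i(i)=0$. We write $v_i(S)=\sum_{j\in S}v_i(j)$. Player $j$ is a \emph{friend} of $i$ if $v_i(j)>0$ and an \emph{enemy} of $i$ if $v_i(j)<0$. The set of friends of $i$ in $S$ is $F(i,S)$. For a partition $\pi$ of $N$, the coalition containing $i$ is $\pi(i)$, and her utility is $u_\pi(i)=v_i(\pi(i))$.

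We use two ways of changing a partition $\pi$. When a coalition $S$ \emph{breaks off}, the result consists of $S$ and the nonempty sets $C\setminus S$ with $C\in\pi$. Following \citet{Kara11}, a partition $\pi'$ is \emph{reachable} from $\pi$ by a set $M$ of \emph{movers} if any two players outside $M$ are together in $\pi'$ exactly when they are together in $\pi$. A change from $\pi$ to $\pi'$ is \emph{harmless} if $u_{\pi'}(i)\ge u_\pi(i)$ for all $i\in N$.

\begin{itemize}
\item A partition is \emph{Pareto optimal (PO)} if no harmless change makes any player strictly better off.
\item A partition is \emph{contractually individually stable (CIS)} if no single mover can reach, by a harmless change, a partition that she strictly prefers.
\item A partition is \emph{contractually strongly individually stable (CSIS)} if no nonempty set of movers can reach, by a harmless change, a partition that all movers strictly prefer.
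\item A partition is in the \emph{contractual strict core (CSC)} if no coalition can break off harmlessly so that one of its members is strictly better off.
\item For $t\ge0$, a partition is \emph{$t$-CSC} if no coalition can break off harmlessly so that one of its members gains more than $t$. Thus $0$-CSC is CSC, and the requirement weakens as $t$ grows.
\end{itemize}

CSIS is the strong individual stability of \citet{AzBr12} with an additional veto for the players left behind. It implies CIS. It also implies that no coalition can break off harmlessly to the strict benefit of all its members. Figure~\ref{fig:rel} shows the implications, each of which is immediate from the definitions.

\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node (PO) at (0,0) {PO};
\node (CSIS) at (-1.5,-1.1) {CSIS};
\node (CSC) at (1.5,-1.1) {CSC};
\node (CIS) at (0,-2.2) {CIS};
\node (T) at (3,-2.2) {$t$-CSC};
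\draw[->] (PO)--(CSIS); \draw[->] (PO)--(CSC);
\draw[->] (CSIS)--(CIS); \draw[->] (CSC)--(CIS); \draw[->] (CSC)--(T);
\end{tikzpicture}
\caption{Implications between the concepts. All of them can be satisfied in every game.}
\label{fig:rel}
\end{figure}

We call a search problem NP-hard if it is so under polynomial-time Turing reductions. The chromatic number of a graph $G$ is denoted by $\chi(G)$.

\section{Contractual strong individual stability}

Two players who are each rejected by a coalition may be welcome when they arrive together. For this reason, CIS does not protect against groups.

\begin{example}\label{ex}
Consider five players whose only nonzero valuations are
\begin{itemize}
\item $v_1(2)=v_1(3)=v_4(1)=v_5(1)=1$;
\item $v_2(4)=v_3(5)=2$; and
\item $v_2(5)=v_3(4)=-1$.
\end{itemize}
Started with player 1, the algorithm of \citet{ABS10} returns $\{\{1,2,3\},\{4\},\{5\}\}$. This partition is CIS: player 1 does not let 2 or 3 go, player 3 rejects 4, and player 2 rejects 5. It is not CSIS. If 4 and 5 both join $\{1,2,3\}$, then player 1 is indifferent and everyone else gains.
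\end{example}

Algorithm~\ref{alg} is a form of serial dictatorship. Its division of players into leaders and helpers comes from \citet{ABS10} and the repaired algorithm of \citet{BDEG25}. In addition, every helper gets a turn of her own, in which she recruits her remaining friends and vetoes her remaining enemies, subject to all earlier decisions. Passing on the dictatorship within a coalition is in the spirit of the algorithm of \citet{Bull20} for games with mutual zero valuations. In Example~\ref{ex}, if player 2 has her turn before player 3, she recruits 4 and vetoes 5.

\begin{algorithm}[tb]
\caption{CSIS partition of an ASHG}
\label{alg}
\textbf{Input:} an ASHG with player set $N$.\\
\textbf{Output:} a CSIS partition.
\begin{algorithmic}
\STATE $R\leftarrow N$; $k\leftarrow0$
\WHILE{$R\neq\emptyset$}
\STATE Select any $a\in R$ \COMMENT{$a$ is a leader}
\STATE $S_{k+1}\leftarrow\emptyset$; $V_{k+1}\leftarrow\emptyset$ \COMMENT{$V_\ell$ holds the players barred from $S_\ell$}
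\STATE Among all $\ell\le k+1$ with $a\notin V_\ell$, let $z$ maximize $w_\ell=v_a\bigl(S_\ell\cup F(a,R\setminus V_\ell)\bigr)$
\STATE $k\leftarrow\max\{k,z\}$; move $a$ from $R$ to $S_z$; $Q\leftarrow\{a\}$
\WHILE{$Q\neq\emptyset$}
\STATE Remove any player $i$ from $Q$ \COMMENT{the turn of $i$ begins}
\STATE $H\leftarrow F(i,R\setminus V_z)$ \COMMENT{helpers recruited by $i$}
\STATE Move $H$ from $R$ to $S_z$; $Q\leftarrow Q\cup H$
\STATE $V_z\leftarrow V_z\cup\{j\in R\mid v_i(j)<0\}$
\ENDWHILE
\ENDWHILE
\RETURN $\{S_1,\dots,S_k\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
For every ASHG, a CSIS partition can be computed in polynomial time, using $O(n^3)$ additions and comparisons.
\end{theorem}

\begin{proof}
There are at most $n$ leaders, each of whom compares at most $n$ sums of at most $n$ valuations. Every player has exactly one turn, which takes $O(n)$ steps. This gives the running time.

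Let $\pi$ be the output. Let $L_i$ and $U_i$ be the sets $S_z$ and $R\setminus V_z$ at the beginning of the turn of $i$, and call a coalition $X$ \emph{available} to $i$ if $L_i\subseteq X\subseteq L_i\cup U_i$. The set $S_z$ only ever receives players from $R\setminus V_z$, and $R\setminus V_z$ never grows. Hence $\pi(i)$ is available to $i$. It contains all her friends in $U_i$ and none of her enemies in $U_i$. Consequently,
\begin{equation}\label{eq:avail}
\parbox{0.85\textwidth}{if $X$ is available to $i$ and $v_i(X)\ge u_\pi(i)$, then $X$ and $\pi(i)$ differ only in players whom $i$ values at zero.}
\end{equation}

Suppose that movers $M$ reach $\pi'$ from $\pi$ by a harmless change, and that all movers strictly gain. We prove the following statement for all players $i$, by induction on the order of turns.
\begin{quote}
\emph{The coalitions $\pi'(i)$ and $\pi(i)$ differ only in players whom $i$ values at zero.}
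\end{quote}
It implies that nobody gains, so that $M=\emptyset$ as required. By \eqref{eq:avail}, it suffices to show that $\pi'(i)$ is available to $i$.

Let $D$ be the possibly empty set of players whose turns precede that of $i$. Consider the moment at which $i$ is selected if she is a leader, and the beginning of her turn if she is a helper. The induction hypothesis has two consequences.
\begin{enumerate}
\item[(a)] No member of $D$ is a mover, so $\pi$ and $\pi'$ induce the same partition of $D$.
\item[(b)] A coalition of $\pi'$ that contains $D\cap S_\ell$ is disjoint from $V_\ell$. Indeed, each $j\in V_\ell$ is an enemy of some $i'\in D\cap S_\ell$ and never enters $S_\ell$. Thus $j\notin\pi(i')$, and therefore $j\notin\pi'(i')$.
\end{enumerate}

\paragraph{Helpers.}
If $i$ is a helper, then $D\cap S_z$ is nonempty and, by (a), lies in one coalition $C$ of $\pi'$. Every player in $L_i\setminus D$, including $i$, was recruited as a friend by a member of $D\cap S_z$. By the hypothesis, these players belong to $C$. So $L_i\subseteq C=\pi'(i)$. The members of the sets $S_\ell$ with $\ell\ne z$ all belong to $D$ and are outside $C$ by (a). The members of $V_z$ are outside $C$ by (b). Hence $C$ is available to $i$.

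\paragraph{Leaders.}
If $i$ is a leader, then $D=N\setminus R$ when she is selected. By (a), we have $\pi'(i)\cap D=S_\ell$ for exactly one $\ell\le k+1$, where $S_{k+1}=\emptyset$. By (b), $\pi'(i)$ is disjoint from $V_\ell$. In particular, $\ell$ is one of the options of $i$, and
\[
u_{\pi'}(i)\le w_\ell\le w_z=u_\pi(i).
\]
So $i$ is not a mover either, which gives $\pi'(i)\cap D=\pi(i)\cap D$. Thus $\ell=z$, and $\pi'(i)$ is available to $i$.
\end{proof}

\section{Contractual strict core}

The last step of the preceding proof uses that an indifferent leader stays where she is. A CSC deviation can instead gather indifferent players from many coalitions. We show that this makes even a rough approximation intractable.

\begin{theorem}\label{th:hard}
Fix positive rationals $\alpha,\beta$ and $\varepsilon\in(0,1)$. Computing an $n^{1-\varepsilon}$-CSC partition of an $n$-player ASHG with valuations in $\{-\alpha,0,\beta\}$ is NP-hard. In particular, computing a CSC partition is NP-hard in the strong sense.
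\end{theorem}

The reduction is from the following problem.

\medskip
\noindent\textbf{Name}: \textsc{ApproximateColoring}\\
\textbf{Instance}: A graph $G$ with $m$ vertices.\\
\textbf{Task}: Find a proper coloring of $G$ with at most $\sqrt m\,\chi(G)$ colors.
\medskip

\noindent
It is NP-hard by a theorem of \citet{Zuck07}, who derandomized a result of \citet{FeKi98}: for every $\eta>0$, approximating $\chi(G)$ within a factor of $m^{1-\eta}$ is NP-hard.

The difficulty is that no designated player can be forced to solve a hard problem. For every player, some CSC partition gives her all of her friends and none of her enemies. We therefore let three classes of players compete for the same items, in a cyclic order as in rock-paper-scissors. A player can join competitors from the preceding class to share their items, but only by giving up a valuable private set of friends. This pays off only if she joins many competitors at once, and these must form an independent set. However the items are divided, somebody has such an opportunity when $\chi(G)$ is small.

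\paragraph{Active players and sites.}
Let $p$ be an odd prime, let $G$ be a graph whose vertex set is the field $\mathbb F_p$, and let $h\ge4$ and $T\ge1$ be integers. The \emph{active} players are the pairs $(i,w)$ with $i\in\{0,1,2\}$ and $w\in\mathbb F_p^2$. We call $i$ the \emph{class} of the player, $w$ her \emph{position}, and the first coordinate of $w$ her \emph{label}. Classes are counted modulo 3, and labels are vertices of $G$.

Put $\sigma(s)=(s,s^2)$. Each $(w,s)\in\mathbb F_p^2\times\mathbb F_p$ is a \emph{site} with the three \emph{owners}
\[
(0,w),\qquad(1,w+\sigma(s)),\qquad(2,w+2\sigma(s)).
\]
Distinct owners of a site are \emph{neighbors}. If $g$ and $c$ are neighbors of classes $i-1$ and $i$, then $g$ is a \emph{predecessor} of $c$ and $c$ is a \emph{successor} of $g$. We need two properties.
\begin{enumerate}
\item[(P1)] Two neighbors own exactly one common site, and the predecessors of a player have pairwise distinct labels.
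\item[(P2)] Two distinct players of the same class have at most one common successor and at most one common predecessor.
\end{enumerate}
To see this, let $\kappa_0=-2$ and $\kappa_1=\kappa_2=1$, which are nonzero in $\mathbb F_p$. Player $(i,w)$ owns one site for each $s\in\mathbb F_p$. At this site, her predecessor has position $w-\kappa_i\sigma(s)$ and her successor has position $w+\kappa_{i+1}\sigma(s)$. This gives (P1). Property (P2) is the classical fact that the parabola is a Sidon set. The positions of two distinct predecessors, or two distinct successors, of $(i,w)$ determine $\sigma(s)-\sigma(s')=(s-s',s^2-s'^2)$ with $s\ne s'$. They therefore determine $s+s'$, then $s$, and then $w$.

\paragraph{The game.}
Besides the $3p^2$ active players, the game $\Gamma(G,h,T)$ has \emph{passive} players, who value everybody at zero. These are a set $Z_x$ of $T$ \emph{items} for every site $x$, and a set $Y_g$ of $hT$ players, the \emph{home} of $g$, for every active player $g$. All these sets are disjoint. Two active players are \emph{rivals} if they have the same class and their labels are adjacent in $G$. An active player $g$ assigns the value
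\begin{itemize}
\item $\beta$ to the members of $Y_g$ and to the items of all sites that she owns;
\item $-\alpha$ to the members of $Y_c$ whenever $c$ is a successor or a rival of $g$;
\item $-\alpha$ to the items of every site that is owned by a rival of $g$ and by no neighbor of $g$; and
\item $0$ to all other players, including all active players.
\end{itemize}
We abbreviate $F(g,N)$ by $F_g$. Since each site has one owner per class, the valuations are well defined, and $F_g\cap F_{g'}=\emptyset$ for distinct $g,g'$ of the same class. By (P1) and (P2), at most two sites of a rival of $g$ are owned by a neighbor of $g$. Hence,
\begin{equation}\label{eq:rival}
\text{if $g$ and $g'$ are rivals, all but at most $2T$ members of $F_{g'}$ are enemies of $g$.}
\end{equation}

Call a partition \emph{separating} if none of its coalitions contains two neighbors. The next two lemmas treat separating and non-separating partitions in turn.

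\begin{lemma}\label{lem:sep}
If $\Gamma(G,h,T)$ has a separating $\beta T$-CSC partition, then $p\le3(h+1)\chi(G)$.
\end{lemma}

\begin{proof}
Let $\pi$ be such a partition. The coalition of an item contains at most one owner of its site. Call this owner the \emph{keeper} of the item. If there is none, choose any owner of the site as the keeper. Let $K_g$ be the set of items with keeper $g$. For every active player $g$,
\begin{equation}\label{eq:keep}
F_g\cap\pi(g)\subseteq Y_g\cup K_g,\qquad\text{and so}\qquad u_\pi(g)\le\beta(hT+|K_g|).
\end{equation}

Charge each item to the owner of its site who is a successor of its keeper. There are $p^3T$ items and $3p^2$ active players, so some player $c$ is charged at least $pT/3$ items. These items are friends of $c$ and are kept by predecessors of $c$. Group the predecessors by the colors of their labels in an optimal coloring of $G$. One group $I$ keeps at least $pT/(3\chi(G))$ friends of $c$, and no two members of $I$ are rivals. Let
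\[
S=\{c\}\cup K_c\cup\bigcup_{g\in I}\bigl(\{g\}\cup Y_g\cup K_g\bigr)
\]
break off. Passive players are indifferent, and there are three kinds of active players.
\begin{enumerate}
\item An active player $g\notin S$ loses no friend, by \eqref{eq:keep}, and nobody joins her coalition. She is not worse off.
\item Let $g\in I$. The homes in $S$ belong to members of $I$, who are neither successors nor rivals of $g$. The site of an item in $S$ is owned by $c$ or by a member of $I$. In the first case it is owned by a neighbor of $g$. In the second case its only owner in the class of $g$ is not a rival of $g$. So $S$ contains no enemy of $g$, and $v_g(S)\ge\beta(hT+|K_g|)\ge u_\pi(g)$.
\item Consider $c$. The homes in $S$ belong to her predecessors, who are neither her successors nor her rivals. The site of every item in $S$ is owned by one of her neighbors. So $S$ contains no enemy of $c$, and $v_c(S)\ge\beta\bigl(|K_c|+pT/(3\chi(G))\bigr)$.
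\end{enumerate}
If $p>3(h+1)\chi(G)$, then \eqref{eq:keep} shows that $c$ gains more than $\beta T$ while nobody loses. This contradicts the choice of $\pi$.
\end{proof}

\begin{lemma}\label{lem:nonsep}
Let $\rho=\max\{1,\beta/\alpha\}$. Given a $\beta T$-CSC partition of $\Gamma(G,h,T)$ that is not separating, an independent set of $G$ of size at least $h/(72\rho^2)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $\pi$ be the partition. For an active player $g$, let $\mu(g)=|Y_g\setminus\pi(g)|$, let $e(g)$ be the number of her enemies in $\pi(g)$, and let $\delta(g)$ be the number of her neighbors in $\pi(g)$.

We first bound $\mu(g)$ and $e(g)$ from above. Let $W$ consist of the items in $F_g\cap\pi(g)$ whose site has no owner in $\pi(g)$ other than $g$. If $\{g\}\cup Y_g\cup W$ breaks off, no other player loses a friend or acquires an enemy. So $g$ gains at most $\beta T$ by this deviation, that is,
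\[
\beta|F_g\cap\pi(g)|-\alpha e(g)\ \ge\ \beta(hT+|W|)-\beta T .
\]
In particular,
\begin{equation}\label{eq:many}
|F_g\cap\pi(g)|\ge(h-1)T.
\end{equation}
By (P1), we also have $|F_g\cap\pi(g)|\le hT-\mu(g)+|W|+\delta(g)T$. Substituting this yields $\beta\mu(g)+\alpha e(g)\le\beta T(\delta(g)+1)$, and hence $\mu(g)+e(g)\le\rho T(\delta(g)+1)$.

Let $B$ be the set of active players with $\delta(g)\ge1$. Let $P(c)$ be the set of predecessors of $c$ in $\pi(c)$, and let $C$ be the set of active players with $P(c)\ne\emptyset$. As $\pi$ is not separating, $C\neq\emptyset$. Of any two neighbors, exactly one is a predecessor of the other. Therefore
\begin{equation}\label{eq:upper}
\sum_{g\in B}\bigl(\mu(g)+e(g)\bigr)\le2\rho T\sum_{g\in B}\delta(g)=4\rho T\sum_{c\in C}|P(c)|.
\end{equation}

The left-hand side counts the pairs $(g,y)$ with $g\in B$ such that either $y\in Y_g\setminus\pi(g)$ or $y$ is an enemy of $g$ in $\pi(g)$. Each $c\in C$ satisfies $\{c\}\cup P(c)\subseteq B$ and supplies such pairs in two ways.
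\begin{enumerate}
\item Fix $g_c\in P(c)$. Each $y\in Y_c$ supplies $(c,y)$ if $y\notin\pi(c)$, and $(g_c,y)$ otherwise. This gives $hT$ pairs.
\item Let $(g,g')$ be an ordered pair of rivals in $P(c)$. By \eqref{eq:many} applied to $g'$, and by \eqref{eq:rival}, at least $(h-3)T\ge T$ players $y\in F_{g'}\cap\pi(g)$ are enemies of $g$. Each supplies $(g,y)$.
\end{enumerate}
No pair is supplied twice. In a pair of the first kind, $y$ determines $c$. A pair $(g,y)$ of the second kind determines $g'$, the only player in the class of $g$ who has $y$ as a friend, and then determines $c$ by (P2). The two kinds are disjoint, because in a pair $(g,y)$ of the first kind the only player who has $y$ as a friend is either $g$ or a player of another class.

Let $E(c)$ be the number of unordered pairs of rivals in $P(c)$. Together with \eqref{eq:upper}, we obtain
\[
\sum_{c\in C}\bigl(h+2E(c)\bigr)\le4\rho\sum_{c\in C}|P(c)|.
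\]
So we can find $c\in C$ with $h+2E(c)\le4\rho|P(c)|$. By (P1), the labels of $P(c)$ induce a subgraph of $G$ with $|P(c)|\ge h/(4\rho)$ vertices and average degree at most $4\rho$. At least half of these vertices have degree at most $8\rho$ in the subgraph. Any maximal independent set among them has size at least $|P(c)|/(2(8\rho+1))\ge h/(72\rho^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Suppose that an oracle returns $n^{1-\varepsilon}$-CSC partitions, and let $\gamma=864\rho^2$. We first show how to find, in any graph $G_0$ with $m$ vertices, an independent set of size at least $m/(\gamma\chi(G_0))$. We may assume that $m\ge2$.

By Bertrand's postulate, there is an odd prime $p$ with $m<p\le2m$. Let $G$ be the disjoint union of $G_0$ and a copy of an induced subgraph of $G_0$ on $p-m$ vertices. Then $\chi(G)=\chi(G_0)$, and every independent set of $G$ yields one of $G_0$ of at least half its size. Put
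\[
T=\bigl(7p^3\lceil1/\beta\rceil\bigr)^{\lceil1/\varepsilon\rceil}.
\]
For $4\le h\le p$, the game $\Gamma(G,h,T)$ has $n=3p^2+3p^2hT+p^3T\le7p^3T$ players, which is polynomial in $m$. Moreover, $n^{1-\varepsilon}\le7p^3T^{1-\varepsilon}\le\beta T$, so the oracle returns a $\beta T$-CSC partition. We call it for every such $h$ and apply Lemma~\ref{lem:nonsep} to each answer that is not separating. We return the largest independent set of $G_0$ obtained in this way, or a single vertex if there is none.

Let $r=p/(3\chi(G))$. If $r\le5$, then $m<15\chi(G_0)$ and a single vertex is large enough. Otherwise, $h=\lceil r\rceil-2$ satisfies $4\le h\le p$, $h\ge r/2$, and $h+1<r$. By Lemma~\ref{lem:sep}, the answer for this $h$ is not separating. It therefore yields an independent set of $G_0$ of size at least
\[
\frac{h}{144\rho^2}\ge\frac{r}{288\rho^2}\ge\frac{m}{\gamma\chi(G_0)}.
\]

We now color $G_0$ in the standard greedy way, by repeatedly finding such an independent set in the remaining graph, giving it a new color, and deleting it. Deleting vertices does not increase the chromatic number, so each round removes at least a fraction $1/(\gamma\chi(G_0))$ of the remaining vertices. At most $\gamma\chi(G_0)\ln m+1$ colors are used. This solves \textsc{ApproximateColoring} for all sufficiently large $m$, and smaller graphs are colored by exhaustive search.
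\end{proof}

The exponent in Theorem~\ref{th:hard} cannot be improved. A player $i$ never gains more than $\sum_j|v_i(j)|$, so every partition is $t$-CSC for $t=(n-1)\max\{\alpha,\beta\}$.

\section{Restricted valuations and Pareto optimality}

Since Theorem~\ref{th:hard} holds for all $\alpha$ and $\beta$, it covers every restriction on the set of valuations for which no efficient algorithm was known.

\begin{theorem}\label{th:dich}
Fix a nonempty set $\Lambda\subseteq\mathbb Q$, and consider ASHGs with $v_i(j)\in\Lambda$ for all $i\neq j$. If $\Lambda$ contains a negative number, zero, and a positive number, then computing a CSC partition is NP-hard. Otherwise, a CSC partition can be computed in polynomial time. The same classification holds for Pareto optimal partitions.
\end{theorem}

\begin{proof}
Every Pareto optimal partition is CSC, so both hardness claims follow from Theorem~\ref{th:hard}. In the remaining cases, it suffices to find a Pareto optimal partition. If $\Lambda$ contains no positive number, the partition into singletons gives each player her maximum utility. If $\Lambda$ contains no negative number, the grand coalition does. If $0\notin\Lambda$, then preferences are strict, and \citet{ABS11} showed that a Pareto optimal partition of such a game can be computed in polynomial time.
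\end{proof}

\section{Conclusion and Discussion}

We have seen that contractual stability in ASHGs can be achieved efficiently against arbitrarily large groups, provided that every mover must strictly gain. When a deviating coalition may also bring along indifferent players, finding a stable partition is NP-hard, even for valuations in $\{-1,0,1\}$ and an additive tolerance of $n^{1-\varepsilon}$. Conversely, a partition that maximizes the sum of utilities is CSC and can be found with an NP oracle. Hence CSC partitions of general ASHGs can be computed in polynomial time if and only if $\mathrm P=\mathrm{NP}$.

Like the algorithm of \citet{ABS10}, Algorithm~\ref{alg} may leave a helper with negative utility. Our reduction uses players with many nonzero valuations and deviations with many indifferent members. It would be interesting to know what happens when either of these numbers is bounded by a constant.

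\end{document}
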